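# Learning-Augmented Dictionaries with the Optimal Consistency–Robustness Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much worst-case cost a dictionary must accept in order to be nearly optimal under correct frequency predictions. Our data structure, SharpSL, is a deterministic skip list with a parameter $\varepsilon$. With correct predictions, its number of comparisons is within a factor $1+\varepsilon$ of Knuth's optimal search tree. With arbitrary predictions, every search makes at most
$$\log_2 n+O\big(\log(1/\varepsilon)\cdot\min\{\log(1/\varepsilon),\log\log n\}\big)$$
comparisons. Insertions, deletions and arbitrary changes of a prediction take $O(\varepsilon^{-4}\log n)$ amortized time. We prove that the second term is optimal up to a constant factor, even for static and randomized dictionaries. This strengthens the theorem of Zeynali, Kamali and Hajiesmaili (ICML 2024), which gives constant consistency and $O(\log n)$ robustness.

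## 1 Introduction

An ordered dictionary stores $n$ keys under searches, insertions and deletions, and its cost is measured in comparisons. A balanced tree finds every key with about $\log n$ comparisons. When access frequencies are known, Knuth's tree [15] minimizes the average cost, but it may have linear height and it does not support updates. A learning-augmented dictionary receives predicted frequencies. It should be *consistent*, meaning efficient when the predictions are right, and *robust*, meaning efficient however wrong they are.

Following the learned treaps of Lin, Luo and Woodruff [17], Zeynali, Kamali and Hajiesmaili [20] obtained both properties with a randomized skip list, RobustSL. Their consistency bound is about $7.5$ times the entropy $H$, and their robustness is $O(\log n)$. Fu et al. [8] reduced the leading constant to $2$. Goyal, Sridhar and Zheng [11] showed how to make any biased dictionary consistent and robust up to constant factors. For weights that change by one unit at a time, Golin et al. [10] had already achieved cost $H+O(1)$ with height $\log n+O(1)$. Entropy-based bounds are also known for static search when the prediction error is measured by earth mover's distance [5, 6].

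All these guarantees compare the dictionary with the entropy, which can exceed the cost of the optimal tree by about $\log H$. Even the bound $H+O(1)$ therefore implies neither a factor $1+\varepsilon$ nor an additive constant relative to the optimum. We compare with the optimal tree itself.

**Contributions.** Let
$$\Gamma(n,\varepsilon)=\log(1/\varepsilon)\cdot\min\{\log(1/\varepsilon),\log\log 4n\}.$$

- In §3 we present SharpSL, which has consistency $1+\varepsilon$, robustness $\log n+O(\Gamma(n,\varepsilon))$, and amortized update time $O(\varepsilon^{-4}\log n)$ (Theorem 3.6). For this consistency, the best earlier excess over $\log n$ that we know is $O(\varepsilon^{-1}\log(1/\varepsilon))$, and it holds only for static trees (§2.3).

- In §4 we show that consistency $1+\varepsilon$ forces robustness $\log n+\Omega(\Gamma(n,\varepsilon))$ (Theorem 4.2). For small fixed $\varepsilon$ and large $n$, the price of near-optimality is thus $\Theta(\log^2(1/\varepsilon))$ comparisons.

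- We also settle the additive version. Staying within $O(1)$ comparisons of the optimal tree costs $\Theta(\log\log n\cdot\log\log\log n)$ comparisons beyond $\log n$ in the worst case. SharpSL attains this with polylogarithmic update time (Theorem 4.3).

## 2 Preliminaries

Logarithms are binary. Each stored key $x$ has a predicted weight $w(x)\ge0$. The total weight is $W>0$, and the predicted frequency of $x$ is $\hat f_x=w(x)/W$. The interval $(a,b)$ is the set of stored keys strictly between $a$ and $b$, and $w(a,b)$ is its weight. We write $\mathrm{Search}(x)$ for the number of comparisons made in a search for $x$. Running times assume unit-cost arithmetic on weights, including floors and logarithms.

### 2.1 Dictionaries and Optimality

A comparison between the query and a stored key has outcome $<$, $=$ or $>$, and a successful search ends with the outcome $=$. Once the state and the random choices of a dictionary are fixed, its non-redundant comparisons form a binary search tree (BST) $T$. The search for $x$ then costs its depth $d_T(x)$, where the root has depth $1$.

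For a set $I$ of keys, let $\mathrm{OPT}(I)=\min_T\sum_{x\in I}w(x)d_T(x)$, with the minimum over BSTs on $I$. Let $\mathrm{OPT}(\hat f)\ge1$ be this value for all keys, divided by $W$.

**Definition 2.1 (Consistency and robustness).** A dictionary has *consistency* $c$ if $\sum_x\hat f_x\,\mathbb E[\mathrm{Search}(x)]\le c\cdot\mathrm{OPT}(\hat f)$ for every prediction $\hat f$. It has *robustness* $r$ if $\mathbb E[\mathrm{Search}(x)]\le r$ for every prediction and every $x$.

The expectations are over the dictionary's random choices. They matter only for our lower bound.

### 2.2 Search Trees and Entropy

Deleting a key from a BST in the usual way increases no depth. A BST can therefore be *restricted* to any subset of its keys at no loss.

Let $\mathrm{Ent}(I)=\sum_{x\in I}w(x)\log(w(I)/w(x))$. Repeatedly comparing with a weighted median [18] gives
$$\mathrm{OPT}(I)\le \mathrm{Ent}(I)+w(I).\tag{1}$$
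In particular, consistency $c$ implies average cost at most $c(H+1)$.

For the other direction, put $\psi(d)=2^{1-d}/(d(d+1))$. A BST has at most $2^{d-1}$ keys at depth $d$, so $\sum_x\psi(d_T(x))\le1$. By the inequalities of Gibbs and Jensen, a BST of cost $C$ on $I$ satisfies
$$\mathrm{Ent}(I)\le\sum_{x\in I} w(x)\log\frac1{\psi(d_T(x))}\le C-w(I)+2w(I)\log\Big(1+\frac C{w(I)}\Big).\tag{2}$$
A logarithmic term is needed here. If the $D$ levels of a complete tree are equally likely, with equal frequencies within a level, the tree costs $(D+1)/2$ while $H=(D-1)/2+\log D$.

### 2.3 Height-Restricted Trees

The work closest to our trade-off concerns static restructuring. Evans and Kirkpatrick [7] reduce the height of any BST to $\log n+O(1)$ while lowering each key by about $\log\log n$ levels at most. Gagie [9] and Bose and Douïeb [4] obtain that height with average cost $\mathrm{OPT}+O(1+\log\mathrm{OPT})$.

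Theorem 5 of [4] restructures only below depth $k$. It gives height $\log n+k+O(1)$ and lowers a key of depth $d\ge k$ by $O(\log(d-k+2))$. This yields consistency $1+\varepsilon$ with $k=O(\varepsilon^{-1}\log(1/\varepsilon))$.

For prefix codes, Milidiú and Laber [19] show that the loss decays exponentially in $k$, so $k=O(\log(1/\varepsilon))$ suffices. Our lower bound shows that search trees need quadratically more.

## 3 Consistent and Robust Dictionaries

We describe SharpSL in §3.1, analyze its searches in §3.2, and treat updates in §3.3. Until §3.3 we assume that every weight is either $0$ or between $1$ and $(n/\varepsilon)^{O(1)}$.

### 3.1 SharpSL, a Nearly Optimal and Robust Skip List

**High-level ideas.** Knuth's dynamic program considers every interval and every root. We show that $O(1/\delta)$ candidate roots per interval suffice, provided that they cut it into parts of relative weight at most $\delta$. The levels of a weight-balanced skip list supply these candidates. An update changes each level only locally, so few entries of the dynamic program change. Weighted skip lists are due to Bagchi, Buchsbaum and Goodrich [1], although our invariants differ. Larmore [16] earlier traded accuracy for speed in Knuth's problem in the static setting.

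The resulting tree is nearly optimal, but it can be too deep. A search follows it while checking how fast the set of remaining keys shrinks. If the search falls $k$ steps behind ordinary bisection, it switches to bisecting a mixture of predicted weight and key count. The switch is costly, so the main task is to show that it is rare.

**Algorithmic details.** Let $0<\varepsilon\le1/4$ and $\lambda=\log(1/\varepsilon)$. Let $\delta<1$ be the largest power of two with $\delta(2\log(1/\delta)+3)\le\varepsilon$, so that $\delta=\Theta(\varepsilon/\lambda)$. Set
$$A=\min\{\lambda/\varepsilon,\ 2\log 2n\},\qquad g=\lceil8\log(A+1)\rceil,\qquad m=\lceil2\lambda\rceil,\qquad k=(g+2)m+1 .$$
Then $k=O(\Gamma(n,\varepsilon))$.

*Labels.* The keys carry distinct increasing labels in $\{1,\dots,U\}$, where $U=O(n)$. Sentinels $-\infty$ and $+\infty$ have labels $0$ and $U+1$. In a static dictionary the labels are the ranks. For $I=(a,b)$, let $\mathrm{len}(I)$ count the integers strictly between the labels of $a$ and $b$, and put
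$$\nu(I)=\mathrm{len}(I)/U+w(I)/W .$$

*Levels.* We keep sorted doubly linked lists $N_0\supseteq N_1\supseteq\dots\supseteq N_J$, joined by vertical pointers, where $2^J>W$ and $J=O(\log(n/\varepsilon))$. Every list contains the sentinels. The other members of $N_0$ are the keys of positive weight. A *gap* of $N_j$ is the interval between two consecutive members, and its weight is stored. We require:

- **(N1)** Every gap of $N_j$ has weight less than $2^j$.
- **(N2)** If $a<b<c$ are consecutive in $N_j$, then $w(a,c)\ge2^j$.

Summing (N2) shows that
$$\text{a run of consecutive keys of weight }\omega\text{ contains at most }2\omega/2^j+2\text{ members of }N_j.\tag{3}$$

*Tables.* Level $j$ has an entry for every pair $a<b$ in $N_j$ with $w(a,b)<2^{j+1}/\delta$. By (3), each $a$ has $O(1/\delta)$ entries at this level. They are kept in an array indexed by the offset of $b$ in the list. An entry holds $w(a,b)$, a cost $C(a,b)$ and a pivot:

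- If $w(a,b)=0$, then $C(a,b)=0$ and there is no pivot.
- Otherwise, if $j\ge1$ and $w(a,b)<2^j/\delta$, the entry is copied from level $j-1$.
- Otherwise, the pivot is a minimizer in
$$C(a,b)=w(a,b)+\min_{r\in N_j\cap(a,b)}\big(C(a,r)+C(r,b)\big).\tag{4}$$

In the last case $w(a,b)\ge2^j$, so a candidate exists by (N1). Moreover, every gap of $N_j$ inside $(a,b)$ has weight at most $\delta w(a,b)$; at level $0$ the gaps have weight zero.

Starting from $(-\infty,+\infty)$, the pivots define a BST $\mathcal T$ on the keys of positive weight. We identify each node with its interval $I$, and treat intervals of weight zero as external nodes. The subtree of $I$ has cost $C(I)$. Let $t(I)$ be the number of proper ancestors of $I$.

*First phase of a search.* The search descends $\mathcal T$, comparing the query with the pivots. It *stops* at a node $I$, before comparing there, if either rule applies:

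- **(S1)** $w(I)=0$ or $C(I)>A\,w(I)$.
- **(S2)** $2^{t(I)}\nu(I)>2^k$.

*Second phase.* Let $R$ be the range of integers strictly between the labels of the ends of $I$, and let $j$ be the level of the current entry. The list $N_j$ partitions the labels into *pieces*: one singleton for each member, and the nonempty ranges between consecutive members. The weight of a piece is the weight of its keys. For a range $X$, let $\omega(X)$ be the total weight of the pieces that meet $X$, and put
$$\Phi_s(X)=|X|/U+(1+\delta)^{-s}\,\omega(X)/W.$$
While $R\neq\emptyset$, round $s=1,2,\dots$ proceeds as follows.

1. While $j>0$ and $2^j>\delta\,\omega(R)$, decrease $j$ by one.
2. Find the largest $z\in R$ with $\Phi_s(R_{<z})\le\Phi_{s-1}(R)/2$.
3. If no key has its label in $R_{\le z}$, set $R\leftarrow R_{>z}$. Otherwise compare the query with the last such key $y$. Finish on equality, set $R\leftarrow R_{>z}$ if the query is larger, and set $R\leftarrow R_{<\mathrm{label}(y)}$ if it is smaller.

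Keys to the left of $R$ are always smaller than the query, and keys to the right are larger. If $R$ becomes empty, the query is absent and its position is known.

### 3.2 Theoretical Analysis of SharpSL

We first show that restricting the roots loses little in every subtree.

**Lemma 3.1 (Appendix A.1).** Every table entry $I$ satisfies $(1-\varepsilon)C(I)\le\mathrm{OPT}(I)$.

Each round of the second phase halves the potential $\Phi$, which bounds the number of rounds.

**Lemma 3.2 (Appendix A.2).** Suppose that the second phase starts at $I$ and executes round $s$. Then $s\le1+\log(U\nu(I))$. If the query is a stored key $x$, then also $s\le1+(1+\varepsilon)\log(\nu(I)/\hat f_x)$.

The next lemma is the core of the upper bound. Inside a nearly optimal subtree of average cost at most $A$, at most half of the weight can fall $g$ steps behind weighted bisection. We iterate this $m$ times, as in the stopping-time proof of the John–Nirenberg inequality [14].

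**Lemma 3.3 (Appendix A.3).** For any integer $m\ge1$, with $k=(g+2)m+1$, the nodes at which searches stop by (S2) have total weight at most $2^{1-m}W$.

These lemmas give the two guarantees.

**Theorem 3.4 (Appendix A.4).** SharpSL has consistency $1+O(\varepsilon)$.

**Theorem 3.5 (Appendix A.5).** Every search in SharpSL makes at most $\log U+k+2=\log n+O(\Gamma(n,\varepsilon))$ comparisons. A search for a stored key $x$ also makes at most $1+(1+\varepsilon)(\log(1/\hat f_x)+k+1)$ comparisons.

### 3.3 Discussion and Extensions

**Dynamics of SharpSL.** A change of one weight, however large, can be absorbed by changing $O(1)$ members of each list. Unbounded weights are handled by keeping each key in two overlapping weight classes. After rescaling $\varepsilon$, we obtain our main theorem.

**Theorem 3.6 (Appendix A.6).** For every $\varepsilon\in(0,1/4]$ there is a deterministic dictionary for arbitrary nonnegative weights with the following properties at all times.

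1. Its consistency is $1+\varepsilon$.
2. Every search makes at most $\log n+O(\Gamma(n,\varepsilon))$ comparisons. A search for a stored key $x$ also makes at most $(1+\varepsilon)\log(1/\hat f_x)+O(\Gamma(n,\varepsilon))$.
3. A search for $x$ takes time $O(\varepsilon^{-2}(1+\min\{\log n,\log(1/\hat f_x)\}))$, where $\hat f_x=0$ for an absent key.
4. An insertion, a deletion or a change of weight takes $O(\varepsilon^{-4}\log n)$ amortized time. Its only key comparisons are those of one search.

The space is $O(\varepsilon^{-2}n\log n)$ words.

Item 2 also covers imperfect predictions. Under true frequencies $f$, the average cost is at most $1+\varepsilon$ times the cross entropy of $f$ and $\hat f$, plus $O(\Gamma(n,\varepsilon))$.

**Secondary queries.** A linked list of all keys answers predecessor, successor and range queries after one search, with constant extra time per reported key. A balanced tree with subtree sizes, accessed through pointers from the keys, answers rank and select in $O(\log n)$ extra time. Neither needs further comparisons, except to locate the second end of a range.

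## 4 Optimality of the Trade-off

The hard prediction lives on a complete binary tree. A search turns left with probability $1/2+2^{-b}$ and ends after about $b4^b$ levels. Additional keys of weight zero lie below the tree, distributed with the same bias.

A dictionary that ignores the bias falls behind on these additional keys by about $4^{-b}$ comparisons per level. With a slack of $k$, it must start following the bias after about $k4^b$ levels, when a fraction $2^{-O(1+k/b)}$ of the searches is still running. Following so small a bias requires about $b$ extra bits of precision, and in a BST this means $\Omega(b)$ extra levels. The inability to place small bets cheaply is reminiscent of integer-valued martingales [3].

**Lemma 4.1 (Appendix A.7).** There are constants $b_0$ and $\kappa\ge1$ with the following property. Let $b\ge b_0$ be an integer, let $0\le k\le4^b$, and let $\log n\ge32^b$. There is a prediction $\hat f$ on $n$ keys, with $\mathrm{OPT}(\hat f)\le b4^b$, such that every random BST $T$ with $\max_x\mathbb E[d_T(x)]\le\log n+k$ satisfies
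$$\sum_x\hat f_x\,\mathbb E[d_T(x)]\ \ge\ \mathrm{OPT}(\hat f)+b\,2^{-\kappa(1+k/b)} .$$

A suitable choice of $b$ matches Theorem 3.6.

**Theorem 4.2 (Appendix A.8).** There is a constant $c>0$ such that, whenever $2^{-(\log n)^{1/5}}\le\varepsilon\le c$, every dictionary on $n$ keys with consistency $1+\varepsilon$ has robustness $\log n+\Omega(\Gamma(n,\varepsilon))$. This holds even for static, randomized dictionaries with unlimited time and space.

**Theorem 4.3 (Appendix A.9).** SharpSL can be tuned to have average cost $\mathrm{OPT}(\hat f)+o(1)$ under correct predictions, robustness $\log n+O(\log\log n\cdot\log\log\log n)$, and polylogarithmic amortized update time. Every dictionary with average cost $\mathrm{OPT}(\hat f)+O(1)$ for all correct predictions has robustness $\log n+\Omega(\log\log n\cdot\log\log\log n)$.

## 5 Conclusion

Consistency and robustness can both be optimal up to constant factors [20], but they conflict when consistency approaches one. We determined the order of this conflict for three-way comparisons, and SharpSL attains it with logarithmic update time for each fixed $\varepsilon$. The results are theoretical: the constants are not optimized, and the space is a logarithmic factor above that of an ordinary skip list. Linear space, worst-case update bounds, and a smaller dependence of the update time on $\varepsilon$ are left for future work.

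## A Proofs of Theoretical Results

### A.1 Proof of Lemma 3.1

Entries of weight zero are trivial and copied entries inherit the claim. So let $I$ be computed by (4) at level $j$. We show that some $r\in N_j\cap I$ satisfies
$$w(I)+\mathrm{OPT}(I_{<r})+\mathrm{OPT}(I_{>r})\le\mathrm{OPT}(I)+\varepsilon w(I).\tag{5}$$
By induction on $|I|$, this gives
$$(1-\varepsilon)C(I)\le(1-\varepsilon)w(I)+\mathrm{OPT}(I_{<r})+\mathrm{OPT}(I_{>r})\le\mathrm{OPT}(I).$$

Let $T$ be optimal for $I$, with root $z$. If $z\in N_j$, take $r=z$. Otherwise $z$ lies in a gap of weight at most $\delta w(I)$. At least one end $r$ of this gap belongs to $I$, and by symmetry we assume $r<z$.

Subtree weights in $T$ halve every two steps along a left spine (see [12] for sharper bounds). Indeed, let $V_0,V_1,V_2$ be successive subtrees on such a spine. A rotation at the root of $V_0$ raises $V_2$ and lowers only $V_0\setminus V_1$. Optimality gives $w(V_2)\le w(V_0)-w(V_1)\le w(V_0)-w(V_2)$.

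Follow the left spine of the right subtree of $z$ to the first, possibly empty, subtree $V$ of weight at most $\delta w(I)$. Its position has $t\le1+2\log(1/\delta)$ proper ancestors. Build a new tree with root $r$ as follows:

- Its left subtree is the old left subtree restricted to $I_{<r}$.
- Its right subtree is the old right subtree, with $V$ replaced by a tree with root $z$, left subtree $T$ restricted to $(r,z)$, and right subtree $V$.

The keys of $(r,z]$ descend by at most $t+1$, those of $V$ descend by one, and no other key descends. The cost grows by at most $(t+2)\delta w(I)\le\varepsilon w(I)$, which proves (5). ∎

### A.2 Proof of Lemma 3.2

Initially $R$ is a union of pieces, so $\Phi_0(R)=\nu(I)$. Step 1 refines the pieces and cannot increase $\omega(R)$. After step 1, every piece that lies between two members of $N_j$ weighs at most $\delta\omega(R)$. At most one piece meets both $R_{\le z}$ and $R_{>z}$, and it is of this kind. Hence
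$$\Phi_s(R_{\le z})+\Phi_s(R_{>z})\le\Phi_{s-1}(R).$$
By the maximality of $z$, either $R_{>z}$ is empty or $\Phi_s(R_{\le z})>\Phi_{s-1}(R)/2$. So both $R_{<z}$ and $R_{>z}$ have potential at most $\Phi_{s-1}(R)/2$, and the new range is contained in one of them.

At the start of round $s$ we therefore have $\Phi_{s-1}(R)\le2^{1-s}\nu(I)$. The left side is at least $1/U$, which gives the first bound. For a stored query $x$ it is also at least $(1+\delta)^{1-s}\hat f_x$. Since $\delta\le\varepsilon/3\le1/12$, we have $1/(1-\log(1+\delta))\le1+2\delta\le1+\varepsilon$, and the second bound follows. ∎

### A.3 Proof of Lemma 3.3

Define the *density* of a node by $\rho(I)=2^{t(I)}w(I)/W$. It equals $1$ at the root and at most doubles from a node to its child.

**Claim.** Suppose that (S1) does not apply at $I$. Then any family $\mathcal V$ of pairwise disjoint descendants of $I$ with density at least $2^g\rho(I)$ has total weight at most $w(I)/2$.

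To prove this, write the total weight as $\sigma w(I)$ and put $c=C(I)/w(I)\le A$. Let $d_V$ denote depth within the subtree of $V$. For the keys of positive weight in $I$, define
$$Q_1(x)=\psi(d_I(x)),\qquad Q_2(x)=\frac{w(V)}{w(I)}\,\psi(d_V(x))\quad\text{for }x\in V\in\mathcal V,$$
with $Q_2=0$ outside $\mathcal V$. Each function has sum at most $1$.

For $x\in V$ we have $w(V)/w(I)\ge2^{g-(t(V)-t(I))}$ and $d_I(x)=d_V(x)+t(V)-t(I)$. Therefore $Q_2(x)\ge2^gQ_1(x)$. Gibbs' inequality for $(Q_1+Q_2)/2$ and the second inequality of (2) give
$$\mathrm{Ent}(I)/w(I)\le c+2\log(1+c)-g\sigma .$$
By Lemma 3.1 and (1), the left side is at least $(1-\varepsilon)c-1$. Thus
$$g\sigma\le\varepsilon A+1+2\log(A+1)\le4\log(A+1).$$
Here $\varepsilon A\le\log(A+1)$ because the concave function $\log(z+1)-\varepsilon z$ is nonnegative at $z=0$ and at $z=\lambda/\varepsilon$. The choice of $g$ gives $\sigma\le1/2$, proving the claim.

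Now consider only nodes that the first phase can reach. Let $\mathcal G_0$ consist of the root. For every $I\in\mathcal G_i$ at which the phase does not stop, put into $\mathcal G_{i+1}$ its topmost descendants of density at least $2^g\rho(I)$. Nodes of $\mathcal G_i$ have density at most $2^{(g+1)i}$. By the claim, their total weight is at most $2^{-i}W$.

Take a stopping node of density at least $2^{(g+1)m}$. If its root path contains a node of $\mathcal G_i$ with $i<m$, that node is a proper ancestor whose density is smaller by a factor of at least $2^{g+1}$. So the path also contains a node of $\mathcal G_{i+1}$. These stopping nodes therefore lie within nodes of $\mathcal G_m$, and weigh at most $2^{-m}W$ in total.

Every other node stopped by (S2) satisfies
$$w(I)/W=\rho(I)2^{-t(I)}\le2^{(g+1)m-k}\nu(I)=2^{-m-1}\nu(I).$$
Stopping nodes have disjoint label ranges, so their values of $\nu$ sum to at most $2$. These nodes also weigh at most $2^{-m}W$. ∎

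### A.4 Proof of Theorem 3.4

Divide all weights and costs by $W$. Let $c_0\ge1$ be the cost of $\mathcal T$. The sums below run over the stopping nodes of positive weight. Put $P=\sum w(I)\le1$ and $C_*=\sum C(I)\le c_0$.

The first phase has average cost exactly $c_0-C_*$. By Lemma 3.2, inequality (2) and Jensen's inequality, the second has average cost at most
$$
\begin{aligned}
&P+(1+\varepsilon)\sum\Big(\mathrm{Ent}(I)+w(I)\log\frac{\nu(I)}{w(I)}\Big)\\
&\qquad\le P+(1+\varepsilon)\Big(C_*-P+2P\log\big(1+\tfrac{C_*}P\big)+P\log\tfrac2P\Big).
\end{aligned}
$$
Terms with a factor $P$ are zero when $P=0$. Adding the two phases gives
$$\sum_x\hat f_x\,\mathrm{Search}(x)\le(1+\varepsilon)\Big(c_0+3P\log\frac{2c_0}P\Big).\tag{6}$$

By Lemma 3.1 and (1), every node has $C(I)\le2w(I)\log2n$. If $A=2\log2n$, then (S1) stops no positive weight. If $A=\lambda/\varepsilon$, it stops weight at most $c_0/A=\varepsilon c_0/\lambda$. Together with Lemma 3.3, this gives
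$$P/c_0\le\varepsilon/\lambda+2\varepsilon^2\le2\varepsilon/\lambda\le1/4 .$$
The function $z\log(2/z)$ increases on $(0,1/4]$, so
$$P\log(2c_0/P)\le c_0\,(2\varepsilon/\lambda)\log(\lambda/\varepsilon)\le4\varepsilon c_0 .$$
Finally $c_0\le\mathrm{OPT}(\hat f)/(1-\varepsilon)$ by Lemma 3.1. The consistency is at most $(1+\varepsilon)(1+12\varepsilon)/(1-\varepsilon)$. ∎

### A.5 Proof of Theorem 3.5

A first-phase comparison at $I$ is comparison number $t(I)+1\le1+k+\log(1/\nu(I))$. Here $\nu(I)\ge1/U$, and $\nu(I)\ge\hat f_x$ for a stored query $x$. This proves both bounds for searches that execute no round of the second phase.

If the first phase stops at $I$, then $2^{t(I)}\nu(I)\le2^{k+1}$, because $I$ is the root or (S2) did not apply at its parent. Adding $t(I)$ to the bounds of Lemma 3.2 proves the theorem. The bounds remain valid if rounds without a comparison are counted too. ∎

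### A.6 Proof of Theorem 3.6

We keep an estimate $\bar n$ with $n\le\bar n\le4n$. When it fails, we reset it to $2n$ and rebuild by reinserting the keys in their known order. This multiplies the amortized update time by a constant and needs no key comparisons.

**Labels.** A packed-memory array [13, 2] stores $M$ ordered items in $O(M)$ cells, with $O(1)$ empty cells between neighbors. It supports an insertion or deletion at a given position in $O(\log^2M)$ amortized time.

We combine it with standard blocking. Its items are blocks of $\Theta(\log\bar n)$ consecutive keys, each stored left-justified in an array of fixed capacity $\Theta(\log\bar n)$. Blocks are split or merged once per $\Omega(\log n)$ updates, amortized. A key's label is the cell index of its block times the capacity, plus its offset.

Thus $U=O(n)$ and an update takes $O(\log n)$ amortized time. The label of a key, and the last key with label at most $z$, are found in constant time. All order tests between stored keys use labels.

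**Repairing the lists.** A key is inserted with weight zero, and its weight is set to zero before it is deleted. It thus suffices to handle a change of one weight $w(x)$. By (N1) and (3), we can locate $x$ in all lists from the top down in $O(J)$ time.

Let $\mathrm{dist}(y)$ be the weight strictly between $x$ and $y$, with $\mathrm{dist}(x)=0$. It does not depend on $w(x)$. From the bottom up, we construct new lists $N'_j$ that differ from $N_j$ only within
$$Z_j=\{y:\mathrm{dist}(y)<3\cdot2^j\}.$$
At level $0$ only the membership of $x$ can change. For $j\ge1$, start with
$$K=(N_j\cap N'_{j-1})\cup\{y\in N'_{j-1}:\mathrm{dist}(y)<2^{j+1}\}.$$

We check that $K$ satisfies (N1). A gap of $K$ containing no key of $N_j\cup\{x\}$ lies within an old gap and has unchanged weight. Suppose instead that it contains such a key $y$. Then $y\notin N'_{j-1}$, so $y\in Z_{j-1}$. The gap of $N'_{j-1}$ containing $y$ weighs less than $2^{j-1}$, so both its ends have distance less than $2^{j+1}$ and belong to $K$. The two gaps therefore coincide.

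Next, remove non-sentinel members of $K$ one at a time, as long as (N1) can be preserved. The result $N'_j\subseteq N'_{j-1}$ satisfies (N1) and (N2).

It remains to show that every non-sentinel $b\in N_j\setminus Z_j$ survives. It belongs to $K$ by induction. Say $b>x$, and let $a<b<c$ be consecutive in $N_j$. The old gap $(a,b)$ weighs less than $2^j$. Hence $x<a$, and all keys of $(a,c)$ have distance greater than $2^{j+1}$. So $K\cap(a,c)=\{b\}$, and removing $b$ would create a gap of weight at least $w(a,c)\ge2^j$.

By (3), $Z_j$ contains $O(1)$ members of $N_j\cup N'_{j-1}$, and each gap of $K$ consists of $O(1)$ gaps and members of $N'_{j-1}$. The required distances and gap weights are thus computed from level $j-1$ in constant time, and so is the repair.

**Repairing the tables.** The level-$j$ entry of $(a,b)$ depends only on the weights in $(a,b)$ and on the sets $N_i\cap[a,b]$ for $i\le j$. It can appear, disappear or change only if $[a,b]$ meets $Z_j$.

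An entry spans $O(1/\delta)$ list positions, so only $O(1/\delta)$ arrays per level are affected. We recompute their $O(\delta^{-2})$ entries by increasing level and then increasing span, in $O(1/\delta)$ time each. The total is $O(J\delta^{-3})=O(\varepsilon^{-4}\log n)$. The space is $O(nJ/\delta)=O(\varepsilon^{-2}n\log n)$.

**Search time.** We keep a pointer to the lowest entry of $(-\infty,+\infty)$, whose level is at most $\max\{0,\log(\delta W)\}$. The first phase moves down one level whenever its entry is a copy.

Throughout the search, the current weight $w(I)$ or $\omega(R)$ is less than $2^{j+1}/\delta$. By (3), only $O(1/\delta)$ pieces are relevant. Each comparison, round or descent therefore takes $O(1/\delta)$ time. In step 2 we use the fact that $\Phi_s(R_{<z})$ is piecewise linear in $z$, with $O(1)$ segments per piece.

A search for $x$ descends from level $j$ only if $2^j>\delta w(x)$. So there are at most $\min\{J,1+\log(1/\hat f_x)\}$ descents. Theorem 3.5 and $k=O(\lambda^2)$ now give item 3.

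**Arbitrary weights.** Let $B=\bar n^2/\varepsilon$. For each integer $i$, copy $i$ of the lists and tables uses the weights in $[B^{i-1},B^{i+1})$, divided by $B^{i-1}$, and treats all others as zero. Its positive weights lie in $[1,B^2)$, so $J=\lceil\log(\bar nB^2)\rceil$ suffices.

Only nonempty copies are stored, in a balanced tree indexed by $i$, and all copies share the labels. A positive weight belongs to two copies, so the time and space bounds are preserved. Searches use the copy $i$ for which the maximum weight lies in $[B^i,B^{i+1})$.

The keys ignored by this copy have $\hat f_x<1/B$. No search compares with the same key twice, so together they add at most $n^2/B\le\varepsilon$ to the average cost. For them $\log(1/\hat f_x)\ge\log n$, and items 2 and 3 follow from the worst-case bounds.

Ignoring keys does not increase the unnormalized optimum, and does not decrease the relative frequency of any other key. So Theorems 3.4 and 3.5 cover the remaining keys. Dividing $\varepsilon$ by a suitable constant completes the proof. ∎

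### A.7 Proof of Lemma 4.1

Put
$$\beta=2^{-b},\quad p=\tfrac12+\beta,\quad D=\Big\lfloor\frac{b4^b}{800}\Big\rfloor,\quad q=\frac1D,\quad M=\Big\lceil\frac{4(k+4)4^b}{D}\Big\rceil,\quad L=MD .$$
For large $b_0$ we have $k+4\le D$, $M=O(1+k/b)$, and $L\le9\cdot16^b\le\frac14\log n$.

**The instance.** The *main keys* are the binary strings $s$ with $|s|<L$, ordered as the nodes of a complete BST in which $s$ has children $s0$ and $s1$. The *cell* of the empty string is the whole key range, and key $s$ splits its open cell into the cells of $s0$ and $s1$.

Let $S_0,S_1,\dots,S_L$ be the prefixes of a random string whose bits are independently $0$ with probability $p$. Write $\pi(s)=\Pr[S_{|s|}=s]$, and give main key $s$ the weight
$$w(s)=q(1-q)^{|s|}\pi(s).$$
Then $1/2\le W\le1$. The complete tree has cost at most $D$, so $\mathrm{OPT}(\hat f)\le2D\le b4^b$.

In each cell with $|s|=L$, place $n_s+1$ *filler* keys of weight zero, where $n_s=\lceil n\pi(s)/2\rceil$. Note that $n_s\ge n3^{-L}/2\ge\log n+k$. We have used at most $n/2+3\cdot2^L\le n$ keys. Add further keys of weight zero to reach $n$.

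**Trees as dyadic positions.** Given $T$, map its root to $1/2$, the root's children to $1/4$ and $3/4$, and so on. Map the sentinels to $0$ and $1$. This map $F$ is increasing, and $F(x)$ has exactly $d(x)=d_T(x)$ binary digits.

Conversely, an increasing map from keys to dyadic rationals in $(0,1)$ yields a BST in which each depth is at most the number of digits. To obtain it, restrict a sufficiently deep complete tree.

Let $\ell(s)$ be the distance between the images of the two ends of the cell of $s$. Define
$$y(s)=\log\frac1{\ell(s)},\qquad\text{and for main keys}\qquad\theta(s)=\frac{\ell(s0)}{\ell(s)},\qquad e(s)=d(s)-y(s).$$
Write $e^+$ and $e^-$ for the positive and negative parts of $e$. Expectations are over $T$ and the independent random string.

Let $\zeta_u=\mathbb E[\mathrm{KL}(p\,\|\,\theta(S_u))]\ge0$, where KL is binary relative entropy, and let $h$ be binary entropy. Then
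$$\mathbb E[y(S_{u+1})-y(S_u)]=h(p)+\zeta_u,\qquad 1-4\beta^2\le h(p)\le1.\tag{7}$$

**Step 1: robustness forces most splits to follow the bias.** Fix $s$ with $|s|=L$ and sort its fillers by depth. If the $(i+1)$-st has depth $d$, where $i\ge1$, then an interval of length $\ell(s)$ contains $i+1$ multiples of $2^{-d}$. Hence $d\ge y(s)+\log i$.

The depths of these fillers therefore sum to at least $n_s(y(s)+\log n_s-2)$. By assumption, the expected sum is at most $(n_s+1)(\log n+k)\le n_s(\log n+k+1)$. Thus $\mathbb E[y(s)]\le\log(1/\pi(s))+k+4$. Averaging over $s$ according to $\pi$ and using (7), we get
$$\sum_{u<L}\zeta_u\le k+4.\tag{8}$$

Call a main key $s$ *fine* if $|\theta(s)-p|<\beta$. By Pinsker's inequality, a key that is not fine has $\mathrm{KL}(p\,\|\,\theta(s))\ge2\beta^2$. So
$$\sum_{u<L}\Pr[S_u\text{ is not fine}]\le(k+4)4^b/2\le MD/8 .$$
Fix $t\in\{0,D,\dots,L-D\}$ such that the levels $t\le u<t+D$ contribute at most $D/8$ to this sum. For $t\le u<L$, put $\alpha_u=q(1-q)^{u-t}$. Then $\sum\alpha_u\le1$ and $\sum\alpha_u(u-t)\le D$. Also $\alpha_u\le q$ always, and $\alpha_u\ge q/4$ for $u<t+D$.

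**Step 2: fine splits need extra depth.** Suppose that $s$ is fine and its last two bits differ. The ends of its cell are then its parent $s'$ and grandparent $s''$ in the complete tree. We have
$$0<2F(s)-F(s')-F(s'')=(2\theta(s)-1)\ell(s)<4\beta\ell(s).$$
This number is a multiple of $2^{-d}$, where $d$ is the largest depth in $T$ among the three keys. Hence $d>y(s)+b-2$. Since $y(s''),y(s')\le y(s)$, it follows that
$$e^+(s)+e^+(s')+e^+(s'')\ge b-2 .$$

The expected number of $u\in[t+2,t+D)$ for which $S_u$ is such a key is at least $(D-2)\cdot2p(1-p)-D/8\ge D/4$. Each level is counted at most three times, so
$$\sum_u\alpha_u\,\mathbb E[e^+(S_u)]\ge\frac q4\cdot\frac D4\cdot\frac{b-2}3=\frac{b-2}{48}.\tag{9}$$

**Step 3: unusually shallow keys save little.** The open cell of $s$ contains at most one key of depth less than $y(s)$, because the images of two such keys would be more than $\ell(s)$ apart. Since $y(S_v)$ increases from $y(S_0)=0$,
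$$e^-(S_u)\le\sum_{v=1}^u\big(y(S_v)-y(S_{v-1})\big)\,\mathbf 1[d(S_u)<y(S_v)].$$
Conditioned on $T$ and $S_v$, the increment is fixed, and the indicator equals $1$ with probability at most $p^{u-v}$. Using (7), (8) and $p\le2/3$, we obtain
$$\sum_u\alpha_u\,\mathbb E[e^-(S_u)]\le\sum_u\alpha_u\sum_{v=1}^up^{u-v}(1+\zeta_{v-1})\le3\big(1+q(k+4)\big)\le6.\tag{10}$$

**Step 4: a cheaper tree.** Keep the positions of the main keys with $|s|<t$. For each $s$ with $|s|=t$, the image of its cell contains a dyadic interval of length at least $\ell(s)/4$. Place the main keys of this cell in that interval by repeated bisection. Convert the positions to a BST and attach the keys of weight zero at the bottom.

In this tree no main key with $|s|<t$ is deeper than in $T$. For $u\ge t$, the depth of $S_u$ is at most $y(S_t)+3+(u-t)$. By (7), the expected saving for $S_u$ is at least $\mathbb E[e(S_u)]-4\beta^2(u-t)-3$.

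The new tree costs at least the optimum. By (9) and (10), the expected cost of $T$ therefore exceeds the optimum by at least
$$(1-q)^t\Big(\frac{b-2}{48}-6-4\beta^2D-3\Big)\ge4^{-M}\cdot\frac b{100}.$$
Here we used $4\beta^2D\le b/200$, $(1-q)^D\ge1/4$, and that $b_0$ is large. Dividing by $W\le1$ can only increase this excess. Since $M=O(1+k/b)$, the lemma follows. ∎

### A.8 Proof of Theorem 4.2

Let $\lambda=\log(1/\varepsilon)\le(\log n)^{1/5}$, and set
$$b=\big\lfloor\min\{\lambda,\log\log n\}/5\big\rfloor,\qquad k=\lambda b/(5\kappa)=\Omega(\Gamma(n,\varepsilon)).$$
For small $c$, both $\lambda$ and $b$ are large. We have $32^b\le\log n$. Either $\lambda\le5(b+1)$ or $\lambda\le(\log n)^{1/5}\le2^{b+1}$, so $k\le4^b$.

By Lemma 4.1, a dictionary with robustness $\log n+k$ has consistency at least
$$1+4^{-b}\,2^{-\kappa-\lambda/5}\ge1+2^{-\kappa-3\lambda/5}.$$
This exceeds $1+\varepsilon$ once $\lambda>5\kappa/2$. ∎

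### A.9 Proof of Theorem 4.3

For the upper bound, let $n$ be large. Take $\varepsilon=1/\log^2\bar n$, but use $m=\lceil2\log\log\log\bar n\rceil$. Then $A=2\log2n$ and
$$k=(g+2)m+1=O(\log\log n\cdot\log\log\log n).$$
The proofs of (6), of Theorem 3.5 and of the update time hold for this $m$.

Rule (S1) stops no positive weight, so Lemma 3.3 gives $P=O((\log\log n)^{-2})$. Since $c_0=O(\log n)$, inequality (6) bounds the average cost by
$$\mathrm{OPT}(\hat f)+O(\varepsilon\log n)+O(1/\log\log n)=\mathrm{OPT}(\hat f)+o(1).$$
The keys ignored in Appendix A.6 add at most $\varepsilon$. The amortized update time is $O(\log^9n)$.

For the lower bound, apply Lemma 4.1 with $b=\lfloor(\log\log n)/5\rfloor$ and $k=b\log b/(2\kappa)$. Robustness $\log n+k$ then forces an additive loss of at least $2^{-\kappa}\sqrt b$, which is unbounded as $n$ grows. ∎
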